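# Minimax Rates for Top-$k$ Sparsified Federated Learning: The Exponent 2/3 Is Optimal among All Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsification is used in federated learning (FL) to reduce the noise required by client-level differential privacy (DP). The convergence theorem of Hu, Guo and Gong for top-$k$ sparsification needs public data, and its proof covers only $k\ge 2d/3$, where $d$ is the model size. This paper determines how small a private algorithm can make the $k$ largest gradient coordinates of a smooth nonconvex objective. Let $\xi=\sqrt k/(n\epsilon)$ for $n$ clients and privacy budget $\epsilon$. We give a scheme that securely aggregates $k$ numbers per round and uses no public data. For every $k$, it brings the norm of these coordinates down to $\tilde O(\xi^{2/3})$ under bounded gradients, and to $\tilde O(\xi^{1/2})$ under bounded dissimilarity alone. Our main result is that the exponent $2/3$ is optimal when $k\ge\sqrt{n\epsilon}$ and $d\ge\tilde\Omega((kn\epsilon)^{2/3})$. The lower bound holds for every $(\epsilon,\delta)$-DP algorithm, including one with a trusted server and unlimited computation that releases only its final model. The exponent $1/2$ is optimal for all $k$, which yields the minimax tradeoff between compression error and privacy error.

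## 1 Introduction

In federated learning, many clients train one model without pooling their data. Client-level DP limits what the training process reveals about the entire dataset of any client [2]. It is usually enforced by adding noise to all $d$ coordinates of the aggregate update, so the error grows polynomially with the model size.

Hu, Guo and Gong [1] proposed Fed-SMP, which keeps only $k$ coordinates before adding noise. Its convergence bound has a privacy error that grows with $k$ and a compression error that shrinks with $k$. Two questions remain. Can the important coordinates be found privately, for any $k$, without a polynomial cost in $d$? And what is the best accuracy attainable on those coordinates?

The second question is difficult because the known lower bound for private stationary points comes from mean estimation. Under bounded gradients it has exponent $1$, whereas the best efficient algorithms have exponent $2/3$ [3]–[5]. An unrestricted algorithm need not follow a gradient path, so counting the privacy cost of iterations does not give a lower bound.

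We measure accuracy by $\|\mathrm{top}_k(\nabla f)\|$, the steepest slope available to a $k$-sparse update, and write $\xi=\sqrt k/(n\epsilon)$. Our contributions are the following.

- We give Fed-PTS, a scheme with private top-$k$ selection. It uses $k$-dimensional messages, secure aggregation and any number of participants per round. For every $k$, it attains $\tilde O(\xi^{2/3})$ under bounded gradients and $\tilde O(\xi^{1/2})$ under bounded dissimilarity. The analysis includes the bias caused by clipping.
- We prove a lower bound $\tilde\Omega(\xi^{2/3})$ for all DP algorithms when $k\ge\sqrt{n\epsilon}$ and $d\ge\tilde\Omega((kn\epsilon)^{2/3})$. To our knowledge, it is the first lower bound against unrestricted algorithms that matches the exponent $2/3$ for a first-order stationarity measure of smooth Lipschitz losses.
- Under bounded dissimilarity, we show that the minimax squared Euclidean gradient norm is $\tilde\Theta(\min_k\{t_k^2+\sqrt k/(n\epsilon)\})$, where $t_k$ bounds the gradient outside its $k$ largest coordinates.

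Section 2 collects tools from DP, and Section 3 states the problem. Section 4 describes Fed-PTS, and Section 5 gives the theorems. Section 6 compares guarantees, Section 7 discusses related work, and Section 8 concludes. Full proofs are in the appendices.

## 2 Preliminaries

Two datasets are *adjacent* if one is obtained from the other by replacing all the data of one client. Throughout, $0<\epsilon\le1$ and $0<\delta<1$.

**Definition 1 ($(\epsilon,\delta)$-DP [6]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$.

**Lemma 1 (Gaussian mechanism [6]).** Let $\epsilon_0<1$ and $\sigma\ge\sqrt{2\ln(1.25/\delta_0)}/\epsilon_0$. Adding $\mathcal N(0,\sigma^2s^2I)$ to a query of $\ell_2$-sensitivity $s$ is $(\epsilon_0,\delta_0)$-DP.

**Lemma 2 (Subsampling [7]).** Running an $(\epsilon_0,\delta_0)$-DP mechanism on a uniformly random subset of $qn$ out of $n$ clients is $(\ln(1+q(e^{\epsilon_0}-1)),q\delta_0)$-DP.

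**Lemma 3 (Composition [6]).** For any $\delta'>0$, an adaptive composition of $T$ mechanisms that are each $(\epsilon_1,\delta_1)$-DP is $(\epsilon_1\sqrt{2T\ln(1/\delta')}+T\epsilon_1(e^{\epsilon_1}-1),\,T\delta_1+\delta')$-DP.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\lesssim$ for inequality up to an absolute constant. Tildes hide powers of $\ln(nd/\delta)$.

## 3 System Modeling and Problem Formulation

### 3.1 Problem Formulation

The data of client $i\in[n]$ define a loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1n\sum_if_i$. We are given a starting point $\theta^0$ and a bound $e_0\ge f(\theta^0)-\inf f$. Let $\mathcal S=\{\theta:f(\theta)\le f(\theta^0)\}$.

**Definition 2 (Top-$k$ norm).** The vector $\mathrm{top}_k(x)$ keeps $k$ entries of $x$ of largest magnitude and sets the others to zero. Its length is the norm $\|x\|_{(k)}:=\|\mathrm{top}_k(x)\|$.

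For $K>d$ we set $\|x\|_{(K)}=\|x\|$. For $K\ge k$ and any $k$-sparse $p$,

$$\|x\|_{(k)}\le\min\{\|x\|,\sqrt k\|x\|_\infty\},\qquad \|x\|_{(K)}^2\le\tfrac Kk\|x\|_{(k)}^2,\qquad |\langle x,p\rangle|\le\|x\|_{(k)}\|p\|.\tag{1}$$

The goal is a private point $\hat\theta$ with small $\|\nabla f(\hat\theta)\|_{(k)}$. The usual criterion differs from this one by exactly the compression error:

$$\|\nabla f\|^2=\|\nabla f\|_{(k)}^2+\|\nabla f-\mathrm{top}_k(\nabla f)\|^2.\tag{2}$$

### 3.2 Attack Model

For the upper bounds, an honest-but-curious adversary observes every broadcast and every aggregate. Secure aggregation hides the individual messages and noise shares. As in [1], we treat it as exact summation. When only some clients participate, their identities are hidden, as amplification by subsampling requires. Full participation needs no such condition.

For the lower bounds, the algorithm sees all the losses in full, and only its output must be private.

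### 3.3 The Guarantee of Fed-SMP

Suppose Fed-SMP runs $T$ rounds with $r$ clients per round, $\tau$ local steps of size $\eta_l$, clipping threshold $C$ and noise multiplier $\sigma$. Theorem 2 of [1] assumes that updates have norm at most $C$. Its bound on the average squared gradient norm contains the terms

$$\frac{8e_0}{T\eta_l\tau}+\frac{4LkC^2\sigma^2}{\eta_l\tau r^2}\ \gtrsim\ \frac{C}{\eta_l\tau}\cdot\frac{\sqrt{Le_0k}}{n\epsilon},$$

where $L$ is the smoothness constant, $\delta\le1/2$, and $\sigma$ is set by Theorem 1 of [1].

For gradients of norm $G$, the top-$k$ version takes $C$ of order $\eta_l\tau G$. Its proof requires $1-k/d\le1/3$, and it treats a mask computed from public data as an exact top-$k$ mask. In the random version, $C$ must grow by a factor of at least $\sqrt{d/k}$ to absorb the rescaling. In both cases the bound is therefore at least of order $G\sqrt{Le_0d}/(n\epsilon)$.

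## 4 Fed-PTS: Federated Learning with Private Top-$k$ Selection

In Fed-PTS the clients apply a common random mask in a randomly rotated basis. The server rotates the aggregate back, updates a variance-reduced gradient estimate, and moves along its $k$ largest coordinates. The selection is post-processing, so it costs no privacy.

Let $H\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so $H^\top H=dI$. If necessary, pad $d$ to a power of two with unused coordinates. Let $\mathrm{clip}_C$ be the projection onto the ball of radius $C$, and let $\mathrm{trunc}_B$ be the projection onto $[-B,B]^d$.

**Algorithm 1: Fed-PTS**

*Parameters:* $k$, $r$, an even number of rounds $T$, local sample size $\tau$, momentum parameter $a$, step length $\eta$, tolerance $\alpha$, thresholds $C$ and $B$, noise multiplier $\sigma$.

*Server.* Set $\theta^1=\theta^0$ and $v^0=0$. For $t=1,\dots,T$:

1. Draw, uniformly and independently, a set $\mathcal W^t$ of $r$ clients, a diagonal sign matrix $D^t$, and a mask $\mathbf m^t\in\{0,1\}^d$ with $k$ ones.
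2. Broadcast $\theta^t,\theta^{t-1},D^t,\mathbf m^t$, and obtain $y^t=\sum_{i\in\mathcal W^t}y_i^t$ by secure aggregation.
3. Set $v^t=(1-a)v^{t-1}+D^tH^\top y^t/(kr)$.
4. If $t\le T/2$, set $\theta^{t+1}=\theta^t$.
5. If $t>T/2$ and $\|v^t\|_{(k)}\le3\alpha$, return $\theta^t$.
6. If $t>T/2$ and $\|v^t\|_{(k)}>3\alpha$, set $\theta^{t+1}=\theta^t-\eta\,\mathrm{top}_k(v^t)/\|v^t\|_{(k)}$.

If the loop ends, return $\theta^{T+1}$.

*Client $i\in\mathcal W^t$.*

1. Compute averages $g$ and $g'$ of $\tau$ independent stochastic gradients at $\theta^t$ and $\theta^{t-1}$, respectively.
2. Set $\Delta_i^t=\mathrm{clip}_C(g-(1-a)g')$.
3. Submit the $k$ active entries of $y_i^t=\mathbf m^t\odot\big(\mathrm{trunc}_B(HD^t\Delta_i^t)+\mathcal N(0,\tfrac{4kB^2\sigma^2}{r}I)\big)$.

## 5 Main Theoretical Results

The first three assumptions are those of [1]. The fourth is the standard condition that makes its bounded-update hypothesis hold.

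**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** The stochastic gradients of client $i$ are unbiased with variance at most $\zeta_i^2$. Put $\bar\zeta^2=\frac1n\sum_i\zeta_i^2$.

**Assumption 3 (Bounded dissimilarity).** For some $\beta\ge1$ and $\kappa\ge0$, we have $\frac1n\sum_i\|\nabla f_i\|^2\le\beta^2\|\nabla f\|^2+\kappa^2$ everywhere.

**Assumption 4 (Bounded gradients).** $\|\nabla f_i\|\le G$ everywhere, for every $i$.

### 5.1 Privacy Analysis

**Theorem 1 (Privacy of Fed-PTS).** Let $q=r/n$. If $T\ge(\epsilon/q)^2$ and $\sigma\ge8q\sqrt T\ln(3T/\delta)/\epsilon$, then the adversary's view is $(\epsilon,\delta)$-DP, for arbitrary losses.

*Proof.* See Appendix A. ∎

### 5.2 Convergence Analysis

Let $T$ be the smallest even integer that is at least $(n\epsilon)^2/\min\{k,r^2\}$, and put

$$\xi=\frac{\sqrt k}{n\epsilon},\qquad\Lambda=\ln\frac{6ndT}\delta,\qquad\rho=840\Lambda^{5/2}\xi .$$

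**Theorem 2 (Convergence of Fed-PTS).** Let $1\le k\le d$ and $1\le r\le n$, and let Assumptions 1 and 2 hold. Define $\alpha$ in either of two ways.

- **(a)** Under Assumption 3, $\alpha=\sqrt{(\kappa^2+2\beta^2Le_0)\rho}$.
- **(b)** Under Assumption 4, $\alpha=\max\{(GLe_0\rho^2)^{1/3},\,G\rho\}$.

Take $\tau\ge\max\{1,(2\bar\zeta T/\alpha)^2\}$, and set the other parameters as in Appendix B. Then Fed-PTS is $(\epsilon,\delta)$-DP, and with probability at least $1-\delta$ its output satisfies

$$\hat\theta\in\mathcal S\qquad\text{and}\qquad\|\nabla f(\hat\theta)\|_{(k)}\le4\alpha .$$

*Proof.* See Appendix B. ∎

By (2), $\|\nabla f(\hat\theta)\|^2$ is at most $16\alpha^2$ plus the compression error of the global gradient at $\hat\theta$. In particular, suppose top-$k$ discards at most a fraction $\phi<1$ of $\|\nabla f\|^2$ on $\mathcal S$. Then $\|\nabla f(\hat\theta)\|^2\le16\alpha^2/(1-\phi)$. The gradients of individual clients may be dense.

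### 5.3 Lower Bounds

Returning $\theta^0$ always gives gradient norm at most $\sqrt{2Le_0}$. The next theorem shows that the better of this trivial bound and Theorem 2(b) is optimal. All our hard instances have exact local gradients.

**Theorem 3 (Optimality of the exponent 2/3).** There are absolute constants $c_0,c_1>0$ such that the following holds. Put $\ell=\ln(3n)$, and suppose that

$$\delta\le\frac1{100n},\qquad Le_0\le G^2,\qquad\sqrt{n\epsilon}\le k\le d,\qquad d\ge c_1\ell^{13}(kn\epsilon)^{2/3}.$$

For every $(\epsilon,\delta)$-DP algorithm there is an instance that satisfies Assumptions 1 and 4, has initial gap at most $e_0$, and on which, with probability at least $1/100$,

$$\|\nabla f(\hat\theta)\|_{(k)}\ge\frac{c_0}{\ell^{12}}\min\Big\{\sqrt{Le_0},\ (GLe_0\xi^2)^{1/3}+G\xi\Big\}.$$

*Proof sketch.* Take $L,G,e_0$ of order one. Each client holds $m\approx\xi^{-2/3}$ blocks of about $k$ random signs, with unknown biases of size about $1/m$. A fingerprinting argument shows that no private algorithm recovers most of these biases. We build a loss for which reaching accuracy about $1/m$ forces an algorithm to recover them.

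One coordinate of the model acts as a head that moves cyclically over the blocks. Stationarity makes the block under the head accurate. The slope for moving the head is proportional to the error of that block minus the average error of all blocks. Hence the average error must also be small.

The loss must therefore depend on all $m$ blocks at once, which would ordinarily make each client's gradient of order $\sqrt m$. To avoid this, a number $x$ away from the head is also stored as $(e^{\mathrm ix},e^{2\mathrm ix},e^{4\mathrm ix},\dots)$. This code has length $O(\log m)$, so sparse moves can write and erase it. It can be read with derivative $O(m^{-1/2})$, which keeps client gradients polylogarithmic. A penalty excludes stationary points far from valid codes. Appendix C gives the full proof. ∎

Under bounded dissimilarity we can also characterize the full Euclidean norm. Say that $f$ has *tail profile* $t_0\ge\dots\ge t_d=0$ if $\|\nabla f-\mathrm{top}_j(\nabla f)\|\le t_j$ on $\mathcal S$ for all $j$. We may assume $t_0^2\le2Le_0$.

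**Theorem 4 (Optimal tradeoff between compression and privacy).** Let $\delta\le1/(100n)$ and $\beta^2Le_0\le\kappa^2$. Consider instances that satisfy Assumptions 1–3 and have initial gap at most $e_0$. The best bounds that an $(\epsilon,\delta)$-DP algorithm can guarantee with probability greater than $0.99$ are the following, for $n\ge2$.

- **(a)** For every $k\le d$, the optimal bound on $\|\nabla f(\hat\theta)\|_{(k)}^2$ is $\tilde\Theta(\min\{Le_0,\kappa^2\xi\})$.
- **(b)** Over instances with a given tail profile, the optimal bound on $\|\nabla f(\hat\theta)\|^2$ is

$$\tilde\Theta\Big(\min_{0\le k\le d}\Big\{t_k^2+\frac{\kappa^2\sqrt k}{n\epsilon}\Big\}\Big).$$

*Proof.* See Appendix D. ∎

## 6 Performance Comparison

The comparison is analytical, and we report no experiments. The table omits logarithms and treats $L,e_0,G,\beta,\kappa$ as constants. It writes $\xi_d=\sqrt d/(n\epsilon)$.

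| Result | Condition | Norm of $\nabla f$ | Upper bound | Lower bound |
|---|---|---|---|---|
| Fed-SMP [1] | bounded updates | Euclidean | no better than $\xi_d^{1/2}$ | none |
| [3], [4] | bounded gradients | Euclidean | $\xi_d^{2/3}$ | $\xi_d$ |
| [5], exponential time | bounded gradients, bounded domain | Euclidean | $d^{1/6}\xi_d$ | $\xi_d$ |
| Theorems 2(b), 3 | bounded gradients | top-$k$ | $\xi^{2/3}$ | $\xi^{2/3}$, in the range of Theorem 3 |
| Theorems 2(a), 4 | bounded dissimilarity | top-$k$, including $k=d$ | $\xi^{1/2}$ | $\xi^{1/2}$ |

At $k=d$, Theorem 2(b) recovers the rate of [3], [4]. For smaller $k$ it improves the bound that those results imply for the top-$k$ norm by a factor $(d/k)^{1/3}$. The total upload of a client is at most $kT$ numbers, which does not depend on $d$.

The price is local computation. Theorem 2 needs accurate local gradients, either through a large $\tau$ or through a full pass over the local data, for which $\bar\zeta=0$.

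## 7 Related Work

Arora et al. [3] and Tran and Cutkosky [4] obtained the exponent $2/3$ for private stationary points by variance reduction. Lowy, Ullman and Wright [5] improved the rate for $d<n\epsilon$ with an exponential-time warm start. The lower bound in [3] is of order $\sqrt d/(n\epsilon)$ and already holds for convex losses.

Several works use sparsity to weaken the dependence on $d$. Mangold et al. [8] analyze private greedy coordinate descent for convex losses. Ghazi et al. [9] obtain nearly dimension-free rates when every individual gradient is sparse. Zhang and Xie [10] choose a support in a private warm-up phase and bound the gradient on that support. Our guarantee covers the largest coordinates wherever they lie, and it assumes no sparsity.

The components of Fed-PTS are known. Its gradient estimator is STORM [11], and gradient differences were clipped for privacy in [12]. Random Hadamard rotations were used for compressed mean estimation in [13]. Sketching followed by top-$k$ recovery at the server appears in FetchSGD [14] and, with DP, in [15].

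Our lower bounds use fingerprinting [16], [17] and padding with uninformative clients [18]. Lemmas 6 and 7 are standard arguments of this kind. Hard functions that reveal one block at a time are familiar from oracle complexity [19], where the algorithm has only local access to the function. Encoding a real number by its orbit under an expanding map is an idea from analog coding [20]. The new step is the loss of Appendix C, which uses such a code and a cyclic head to force a single output to reveal most of the blocks.

## 8 Conclusions

Top-$k$ sparsification can replace $d$ by $k$ in the privacy error without public data. The resulting rate is optimal up to logarithms for every $k$ under bounded dissimilarity, and in the range of Theorem 3 under bounded gradients. Under bounded gradients, we do not settle $k<\sqrt{n\epsilon}$ or $k$ close to $d$. In particular, Theorem 3 does not close the Euclidean gap left by [3], [5]. We have not optimized constants or logarithmic factors.

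## Appendix A: Proof of Theorem 1

Fix the past, $D^t$, $\mathbf m^t$ and the randomness of the stochastic gradients. Each message has norm at most $B\sqrt k$ before noise is added. The sum therefore has sensitivity $2B\sqrt k$, and its noise has variance $4kB^2\sigma^2$ in each active coordinate.

Put $\epsilon_0=\epsilon/(4q\sqrt{2T\ln(2/\delta)})<1$ and $\delta_0=\delta/(2T)$. By Lemma 1, the noisy sum is $(\epsilon_0,\delta_0)$-DP on the sampled clients. By Lemma 2, each round is $(2q\epsilon_0,\delta_0)$-DP. Lemma 3 with $\delta'=\delta/2$ gives the total parameters $\epsilon/2+\epsilon^2/(4\ln(2/\delta))\le\epsilon$ and $\delta$. All computations of the server, including the decision to stop, are post-processing. ∎

## Appendix B: Proof of Theorem 2

### B.1 Notations

In case (a), put $G=\sqrt{\kappa^2+2\beta^2Le_0}$ and $M=G/\sqrt\rho$. In case (b), put $M=G$. Smoothness gives $\|\nabla f\|^2\le2Le_0$ on $\mathcal S$. Hence in both cases $\frac1n\sum_i\|\nabla f_i\|^2\le G^2$ on $\mathcal S$.

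If $\alpha\ge G$, the algorithm returns $\theta^0$ at once. Otherwise $\rho<1$ and $\alpha<G\le M$, and we set

$$\eta=\frac{2e_0}{\alpha T},\quad a=\frac{L\eta}M+\frac{2\Lambda}T,\quad C=2aM,\quad B=C\sqrt{2\Lambda},\quad\sigma=\frac{8q\Lambda\sqrt T}\epsilon .$$

Theorem 1 applies to these values. In both cases,

$$\alpha^3\ge Le_0M\rho^2,\qquad\alpha\ge M\rho,\qquad\frac1n\sum_i(\|\nabla f_i\|-M)_+\le\frac\alpha4\ \text{ on }\mathcal S.\tag{3}$$

In case (a), the last inequality uses $(x-M)_+\le x^2/(4M)$. Since $T\xi^2\ge1$, we have $L\eta\le2\alpha^2\xi^2/(M\rho^2)\le\alpha/2$ and $2\Lambda/T\le1/2$. Thus $a\le1$.

### B.2 Useful Inequalities

**Lemma 4 (Hoeffding [21]).** The average of $k$ numbers sampled without replacement from a list in $[-B,B]$ is, after centering, sub-Gaussian with variance proxy $B^2/k$.

**Lemma 5 (Pinelis [22]).** If Euclidean martingale differences satisfy $\|X_t\|\le b_t$, then $\Pr[\|\sum_tX_t\|\ge x]\le2\exp(-x^2/(2\sum_tb_t^2))$.

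### B.3 Detailed Proof

Let $\bar\Delta^t=\frac1r\sum_{i\in\mathcal W^t}\Delta_i^t$ and $x^t=D^tH^\top y^t/(kr)$. Let $\bar x^t$ be the mean of $x^t$ over the mask and the Gaussian noise of round $t$. Write $\mathbb E_t$ for expectation given the earlier rounds, and define

$$N^t=x^t-\bar x^t,\qquad Z^t=\bar\Delta^t-\mathbb E_t\bar\Delta^t,\qquad b^t=\mathbb E_t\bar\Delta^t-\big(\nabla f(\theta^t)-(1-a)\nabla f(\theta^{t-1})\big).$$

These vectors are set to zero after the algorithm stops.

*Random errors.* We use three events.

First, $\Delta_i^t$ is independent of $D^t$, so each entry of $HD^t\Delta_i^t$ is sub-Gaussian with proxy $C^2$. Except with probability $2Tnde^{-\Lambda}$, no truncation occurs. In that case $\bar x^t=\bar\Delta^t$ for all $t$, because $H^\top H=dI$.

Second, by Lemma 4, each coordinate of $N^t$ is conditionally centered and sub-Gaussian with proxy $B^2/k+4B^2\sigma^2/r^2$. Also $\sum_{j\ge0}(1-a)^{2j}\le1/a$. Hence, except with probability $2Tde^{-\Lambda}$, for all $t$,

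$$\Big\|\sum_{s\le t}(1-a)^{t-s}N^s\Big\|_{(k)}\le B\sqrt{\frac{2\Lambda}a\big(1+256\Lambda^2\xi^2T\big)}\le34\Lambda^2\xi C\sqrt{T/a}.$$

Third, $\|Z^t\|\le2C$. By Lemma 5, except with probability $2Te^{-\Lambda}$, the corresponding sums of the $Z^s$ all have norm at most $2C\sqrt{2\Lambda/a}\le3\Lambda^2\xi C\sqrt{T/a}$.

All three events hold with probability at least $1-\delta$, and we assume them from now on. Since $aT=2Le_0/(\alpha M)+2\Lambda$, the two sums contribute at most

$$74\Lambda^2\xi M\sqrt{aT}\le\frac\rho8\Big(\sqrt{Le_0M/\alpha}+M\Big)\le\frac\alpha4,\tag{4}$$

where the last step uses (3).

*Bias.* Suppose $\theta^t\in\mathcal S$. The exact vector $\nabla f_i(\theta^t)-(1-a)\nabla f_i(\theta^{t-1})$ has norm at most $a\|\nabla f_i(\theta^t)\|+L\eta$. Since $C\ge aM+L\eta$, clipping moves it by at most $a(\|\nabla f_i(\theta^t)\|-M)_+$. Clipping is nonexpansive, so using stochastic gradients adds at most $2\zeta_i/\sqrt\tau$ in expectation. By (3) and $a\ge4/T$,

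$$\|b^t\|\le a\alpha/4+2\bar\zeta/\sqrt\tau\le a\alpha/2.\tag{5}$$

*Descent.* Unrolling the update of $v^t$ gives

$$v^t-\nabla f(\theta^t)=-(1-a)^t\nabla f(\theta^0)+\sum_{s\le t}(1-a)^{t-s}(N^s+Z^s+b^s).$$

For $t>T/2$, the first term has norm at most $e^{-\Lambda}G\le G\xi/6\le\alpha/4$. Hence, if $\theta^1,\dots,\theta^t\in\mathcal S$, then (4) and (5) give $\|v^t-\nabla f(\theta^t)\|_{(k)}\le\alpha$.

If the algorithm stops at round $t$, the theorem follows. Otherwise $\|v^t\|_{(k)}>3\alpha$, and smoothness and (1) give

$$f(\theta^{t+1})\le f(\theta^t)-\eta(\|v^t\|_{(k)}-\alpha)+L\eta^2/2<f(\theta^t)-\alpha\eta .$$

By induction, all iterates lie in $\mathcal S$. Taking $T/2$ such steps would decrease $f$ by more than $e_0$, so the algorithm stops within the loop. ∎

## Appendix C: Proof of Theorem 3

### C.1 Notations and the Hard Loss

Let $K\ge1$ be an integer, and let the integer $m$ exceed a sufficiently large absolute constant. Put

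$$h=\lceil\log_2\sqrt m\rceil,\qquad b=\frac1{mh^2},\qquad\alpha_0=\frac1{mh^4}.$$

*Variables.* A *cell* is a pair $c=(j,l)\in[m]\times[K]$, and $j$ is its *block*. The model consists of $s\in\mathbb R$ and, for each cell,

$$y_c=(x_c,u_{c,1},\dots,u_{c,h})\in\mathbb R\times\mathbb C^h.$$

We identify $\mathbb C$ with $\mathbb R^2$. The Euclidean coordinates of the model are $\theta=(s,(y_c/\sqrt K)_c)$, so its dimension is $d_0=1+mK(2h+1)$. Write $\partial_cg=K\nabla_{y_c}g$. Then

$$\|\nabla g\|^2=(\partial_sg)^2+\frac1K\sum_c\|\partial_cg\|^2 .$$

*Scalar functions.* Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\psi(x)=\int_0^x\big(1-\omega(|v|-3)\big)dv,\qquad\Gamma(x)=\int_0^{|x|}\omega(v-2)\,dv,\qquad\chi(x)=1-\omega(x-1).$$

The function $\psi$ is the identity on $[-3,3]$, with $|\psi|\le4$ and $0\le\psi'\le1$.

*Gates and weights.* Let $|p|_m$ be the distance from $p$ to $m\mathbb Z$. The gates are

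$$A_t(p)=\omega(|p|_m-t),\qquad1\le t\le h+1 .$$

If $A_t'(p)\ne0$, then at $p$ all earlier gates equal $1$ and all later gates equal $0$.

Let $\varphi$ be the $m$-periodic extension of $\omega(p+1)-\omega(p)$ from $[-m/2,m/2]$. It is nonnegative, vanishes when $|p|_m\ge1$, and satisfies $\sum_{j\in[m]}\varphi(s-j)=1$. Let $w$ be the $m$-periodic function with $w'=\varphi-1/m$ and $\min w=1$. Then $w\le2$, and

$$\sum_jw'(s-j)=0,\qquad\sum_j|w'(s-j)|\le2.\tag{6}$$

In an expression for a cell of block $j$, the functions $A_t$ and $w$ are evaluated at $s-j$.

*Encoding and decoding.* For $u\in\mathbb C$, let

$$\Phi(u)=\frac{2u^2}{1+|u|^2},\qquad P(u)=\frac{2u}{1+|u|^2}.$$

Both maps are bounded and have bounded first and second derivatives. On the unit circle, $\Phi$ doubles the angle and $P$ is the identity. The derivative of $\Phi$ has singular values $4|u|/(1+|u|^2)^2$ and $4|u|/(1+|u|^2)$, so $\Phi$ is $2$-Lipschitz.

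Put $F_{c,1}=e^{\mathrm ix_c}$ and $F_{c,t}=\Phi(u_{c,t-1})$ for $2\le t\le h$. The residuals of the code are

$$R_{c,t}=u_{c,t}-A_tF_{c,t},\qquad\hat R_{c,t}=R_{c,t}\big/\sqrt{1+|R_{c,t}|^2}.$$

We write $R_c$ and $\hat R_c$ for the vectors of these over $t\in[h]$. The decoded value of the cell is

$$Q_c=x_c+A_{h+1}E_c,\qquad E_c=\sum_{t=1}^h2^{1-t}\,\mathrm{Im}\big(\overline{F_{c,t}}\,P(u_{c,t})\big).$$

*The loss.* For $z\in[-1,1]^{mK}$, define

$$U=\frac1K\sum_c\|\hat R_c\|^2,\qquad Y=\frac1K\sum_{c,t}\Big(\sqrt{1+|R_{c,t}|^2}-1\Big),$$

$$W=\frac1K\sum_c\Big(\tfrac12w\,\psi(x_c)^2+\Gamma(x_c)\Big),\qquad S_z=\frac1K\sum_cw\,z_c\,\psi(Q_c).$$

With $\lambda=2+6\sqrt3\|\omega'\|_\infty$, the loss is

$$g_z=\lambda\sqrt{1+U}+m^{-1/2}Y+bW-\chi(U)\,\psi(S_z).\tag{7}$$

The starting point has $s=0$, all $x_c=0$ and all residuals zero. It does not depend on $z$. Lemma 9 shows that

$$\|\nabla g_z\|\le H_0,\qquad\|\nabla^2g_z\|\le H_0^2,\qquad g_z(\theta^0)-\inf g_z\le4\tag{8}$$

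for some $H_0\lesssim h^2$ that does not depend on $z$.

### C.2 Stationary Points Reveal the Data

**Proposition 1.** Let $z_1,\dots,z_{n'}\in\{\pm1\}^{mK}$ have mean $\bar z=b\nu$, and let $g=\frac1{n'}\sum_ig_{z_i}$. Assume that

$$\|\nu\|_\infty\le2,\qquad\Big|\frac1K\sum_l\nu_{jl}^2-\frac13\Big|\le\frac4h\quad\text{for all }j.\tag{9}$$

Suppose $\theta$ satisfies $\|\nabla g(\theta)\|_{(K)}\le\alpha_0$ and $|S_{z_i}(\theta)|<3$ for all $i$. Then

$$\frac1m\sum_j\mathcal E_j\lesssim\frac1h,\qquad\text{where}\quad\mathcal E_j=\frac1K\sum_l\big(\psi(x_{jl})-\nu_{jl}\big)^2 .$$

*Proof.* Near $\theta$, the outer $\psi$ in (7) acts as the identity for every client. Since $S_z$ is linear in $z$, in this neighborhood

$$g=\lambda\sqrt{1+U}+m^{-1/2}Y+bW-\chi(U)S_{\bar z}.$$

*Step 1: the residuals are small.* We have $|S_{\bar z}|<3$, and $\chi'$ vanishes outside $[1,2]$. The choice of $\lambda$ therefore gives

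$$\Theta:=\frac\lambda{2\sqrt{1+U}}-\chi'(U)S_{\bar z}\ge\frac1{\sqrt{1+U}} .$$

Let $J_c$ be the Jacobian of $R_c$ with respect to $(u_{c,t})_t$. The $u$-part of $\partial_cg$ equals

$$J_c^\top Z_c-\chi(U)\,w\,b\nu_c\,\psi'(Q_c)\nabla_uQ_c,\qquad Z_{c,t}:=\frac{2\Theta R_{c,t}}{(1+|R_{c,t}|^2)^2}+\frac{\hat R_{c,t}}{\sqrt m}.$$

The subtracted term has norm $O(b)$ by Lemma 8. The matrix $J_c$ is the identity minus a block subdiagonal matrix of norm at most $2$. Hence $\|J_c^{-1}\|\le\sum_{t<h}2^t\le2\sqrt m$, and

$$\|Z_c\|\lesssim\sqrt m\,(\|\partial_cg\|+b).\tag{10}$$

Both summands of $Z_{c,t}$ are positive multiples of $R_{c,t}$, so they cannot cancel.

Call a cell *far* if $|R_{c,t}|>1$ for some $t$, and let $N$ be the number of far cells. A far cell has $\|Z_c\|\ge(2m)^{-1/2}$. Since $h$ is large, (10) then gives $\|\partial_cg\|\gtrsim1/m$. Any $K$ cells occupy $(2h+1)K$ coordinates, so (1) yields

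$$\frac{\min\{N,K\}}K\lesssim m^2h\alpha_0^2=h^{-7}.$$

Thus $N\lesssim Kh^{-7}$. Each cell contributes at most $h/K$ to $U$, so the far cells contribute $O(h^{-6})$.

Every other cell satisfies $\|\hat R_c\|\le2\sqrt{1+U}\,\|Z_c\|$. Moreover, (1) gives $\|\nabla g\|^2\le(d_0/K)\alpha_0^2\lesssim mh\alpha_0^2$. By (10), these cells contribute at most a constant times

$$(1+U)\,m\,(mh\alpha_0^2+mb^2)\lesssim(1+U)h^{-4}.$$

Therefore $U\lesssim(1+U)h^{-4}$, which for large $h$ means

$$U\lesssim h^{-4}.\tag{11}$$

In particular, $\chi(U)=1$ near $\theta$.

*Step 2: the blocks under the head are accurate.* If $\varphi(s-j)>0$, all gates of block $j$ vanish. In its cells, $Q_c=x_c$ and the residuals do not depend on $x_c$. The $x$-component of $\partial_cg$ is then

$$b\big[w\,\psi'(x_c)(\psi(x_c)-\nu_c)+\Gamma'(x_c)\big].$$

Since $|\nu_c|\le2$, the two terms in the bracket never have opposite signs. The bracket has magnitude at least $|x_c-\nu_c|$ if $|x_c|\le3$, and at least $1$ otherwise. In both cases it is at least $|\psi(x_c)-\nu_c|/6$. A block has $K$ such coordinates, so

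$$\mathcal E_j\le36\alpha_0^2/b^2=36h^{-4}\qquad\text{whenever }\varphi(s-j)>0.\tag{12}$$

*Step 3: moving the head measures the average error.* Let $V$ be the direction in which

$$\dot s=1,\qquad\dot x_c=0,\qquad\dot u_{c,t}=A_t'F_{c,t}.$$

At most $2h$ blocks have $A_t'\ne0$ for some $t\le h$, and each has only one such $t$. So $V$ is $5hK$-sparse and $\|V\|\lesssim\sqrt h$. By (1), the derivative of $g$ along $V$ satisfies

$$|\dot g|\lesssim h\alpha_0=b/h.\tag{13}$$

Along $V$ we have $\dot R_{c,1}=0$. For $t\ge2$ we have $\dot R_{c,t}=-A_t\,D\Phi(u_{c,t-1})\,\dot u_{c,t-1}=0$, because $A_tA_{t-1}'=0$. Hence $\dot U=\dot Y=0$. Similarly, $A_{h+1}A_t'=0$ for $t\le h$, so $\dot Q_c=A_{h+1}'E_c$. It follows that

$$\frac{\dot g}b=\frac1K\sum_cw'\Big(\tfrac12\psi(x_c)^2-\nu_c\psi(Q_c)\Big)-\frac1K\sum_cw\,\nu_c\,\psi'(Q_c)A_{h+1}'E_c.\tag{14}$$

If $A_{h+1}$ or $A_{h+1}'$ is nonzero on block $j$, then $A_h=1$ there. For such a block, Lemma 8, Cauchy–Schwarz and (11) give

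$$\frac1K\sum_l|E_{jl}|\lesssim h\sqrt U\lesssim\frac1h .$$

At most two blocks have $A_{h+1}'\ne0$, so the second sum in (14) is $O(1/h)$. By (6), replacing $Q_c$ by $x_c$ in the first sum changes it by $O(1/h)$. Completing the square and using (6) and (9), we get

$$\frac{\dot g}b=\frac12\sum_jw'(s-j)\Big(\mathcal E_j-\frac1K\sum_l\nu_{jl}^2\Big)+O(1/h)=\frac12\sum_j\varphi(s-j)\mathcal E_j-\frac1{2m}\sum_j\mathcal E_j+O(1/h).$$

The claim now follows from (12) and (13). ∎

### C.3 Detailed Proof

Put $K=k\lceil\ell^{12}\rceil$ and $\pi_0=Le_0/(4G^2)\le1/4$. Note that $(GLe_0\xi^2)^{1/3}=G(4\pi_0\xi^2)^{1/3}$. Let $m_1$ be a large absolute constant.

*Case 1: $\pi_0n\epsilon/\sqrt K\le m_1$.* Here $\pi_0\lesssim\ell^6\xi$, so $(GLe_0\xi^2)^{1/3}\lesssim\ell^2G\xi$. Apply Lemma 7 with $\gamma$ a small constant times $\min\{\sqrt{Le_0},G\xi\}$. Its instance satisfies Assumption 4 because $\sqrt{Le_0}\le G$, and it gives the claimed bound.

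*Case 2: $\pi_0n\epsilon/\sqrt K>m_1$.* Here $\xi\le\pi_0$, so the term $G\xi$ is dominated by $(GLe_0\xi^2)^{1/3}$. Set

$$n'=\lfloor\pi_0n\rfloor,\qquad m=\big\lceil(n'\epsilon/\sqrt K)^{2/3}\big\rceil.$$

Choosing $m_1$ large makes $m$, $h$ and $\ell$ as large as needed. We have $n'\ge\pi_0n/2$, $m\le n$, $K\le n^2$ and $h\lesssim\ell$. Using $k\ge\sqrt{n\epsilon}$ and $\epsilon\le1$, we also have

$$m\le2\Big(\frac{\pi_0}\xi\Big)^{2/3},\qquad\frac Km\ge\frac{\ell^{16}}2,\qquad\frac{n'b^2}{h^2}\gtrsim\frac{\sqrt{K/m}}{h^6}\gtrsim\ell^2,\qquad bn'\epsilon\le\frac{\sqrt{mK}}{h^2}.\tag{15}$$

The dimension satisfies $d_0\lesssim\ell^{13}k\xi^{-2/3}=\ell^{13}(kn\epsilon)^{2/3}$. So $d_0\le d$ if $c_1$ is large, and the other coordinates are left unused.

For $z_1,\dots,z_{n'}\in\{\pm1\}^{mK}$, define

$$f_i(\theta)=\frac{G^2}L\,g_{z_i}\Big(\frac{L\theta}{GH_0}\Big)\quad(i\le n'),\qquad f_i=0\quad(i>n').$$

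A translation moves the starting point to the prescribed one. By (8), Assumptions 1 and 4 hold, and the initial gap is at most $4G^2n'/(Ln)\le e_0$.

Let $\tilde\theta=L\hat\theta/(GH_0)$ be the rescaled output. It is $(\epsilon,\delta)$-DP as a function of the $z_i$. Suppose, for a contradiction, that $\|\nabla g(\tilde\theta)\|_{(K)}\le\alpha_0$ with probability above $0.99$ on every such instance. Draw $\mu$ uniformly from $[-1,1]^{mK}$. Given $\mu$, draw independent signs $z_{i,c}$ with mean $b\mu_c$.

By Hoeffding's inequality, we have $\|\nu-\mu\|_\infty\le1/h$ and $|\frac1K\sum_l\mu_{jl}^2-\frac13|\le1/h$ for all $j$, except with probability

$$2mKe^{-n'b^2/(2h^2)}+2me^{-2K/h^2}.\tag{16}$$

These two bounds imply (9).

Next, let $\tilde\theta^{(i)}$ be the rescaled output when $z_i$ is replaced by an independent copy. Given $\mu$ and $\tilde\theta^{(i)}$, the score $S_{z_i}(\tilde\theta^{(i)})$ is a sum of $mK$ independent terms in $[-8/K,8/K]$. Its mean has magnitude at most $8mb\le1$. By Hoeffding's inequality, its magnitude reaches $3$ with probability at most $2e^{-K/(32m)}$. Privacy and a union bound give

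$$\Pr\big[|S_{z_i}(\tilde\theta)|\ge3\text{ for some }i\big]\le n'\big(2e^{1-K/(32m)}+\delta\big).\tag{17}$$

By (15) and $n\delta\le1/100$, the bounds (16) and (17) sum to at most $0.02$. So with probability at least $0.97$, Proposition 1 applies at $\tilde\theta$ and $\|\nu-\mu\|_\infty\le1/h$.

Let $X_c$ be the projection onto $[-1,1]$ of the value $\psi(x_c)$ at $\tilde\theta$. Then $X$ is $(\epsilon,\delta)$-DP and

$$\frac{\mathbb E\|X-\mu\|^2}{mK}\le O(1/h)+4\cdot0.03<\frac14 .$$

By the last inequality in (15), this contradicts Lemma 6.

Hence, on some instance, $\|\nabla g(\tilde\theta)\|_{(K)}>\alpha_0$ with probability at least $1/100$. On that event, (1) and (15) give

$$\|\nabla f(\hat\theta)\|_{(k)}\ge\sqrt{\frac kK}\cdot\frac{n'}n\cdot\frac G{H_0}\,\alpha_0\gtrsim\frac{\pi_0G}{\ell^{12}m}\gtrsim\frac{(GLe_0\xi^2)^{1/3}}{\ell^{12}}.\qquad∎$$

## Appendix D: Proof of Theorem 4

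The upper bounds follow from Theorem 2(a), identity (2), and the option of returning $\theta^0$.

For the lower bound in (a), apply Lemma 7 with $\gamma^2$ a small constant times $\min\{Le_0,\kappa^2\xi\}$. Since $Le_0\le\kappa^2$, the variance across clients is at most $\kappa^2$. Thus Assumption 3 holds, even with $\beta=1$.

For (b), write $\xi_j=\sqrt j/(n\epsilon)$, and let $\mathcal R$ be the minimum in the statement. Let $k\ge1$ be the first index with $\kappa^2\xi_k\ge t_k^2$. It exists because $t_d=0$. Evaluating the expression at $k$, $k-1$ and $0$ gives

$$\mathcal R\le2\kappa^2\xi_k,\qquad\mathcal R\le2t_{k-1}^2,\qquad\mathcal R\le2Le_0\le2\kappa^2 .$$

Apply Lemma 7 with this $k$ and with $\gamma$ a small constant times $\sqrt{\mathcal R}$. Assumption 3 holds as before. For $j<k$, the gradient outside its $j$ largest coordinates has norm at most $4\gamma\le t_{k-1}\le t_j$. For $j\ge k$ it is zero. So the instance has the required tail profile, and $\|\nabla f(\hat\theta)\|^2\gtrsim\mathcal R$ with probability at least $1/100$. ∎

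## Appendix E: Intermediate Results

**Lemma 6 (Fingerprinting).** Let $0<b\le1/2$, and let $\mu$ be uniform on $[-1,1]^N$. Given $\mu$, let $z_1,\dots,z_{n'}\in\{\pm1\}^N$ have independent entries with $\mathbb Ez_i=b\mu$. Suppose $bn'\epsilon\le\sqrt N/50$ and $n'\delta\le1/100$. Then every $(\epsilon,\delta)$-DP output $X\in[-1,1]^N$ satisfies $\mathbb E\|X-\mu\|^2\ge N/4$.

*Proof.* Let $p_c(\mu)=\mathbb E[X_c\mid\mu]$. Differentiating the likelihood gives

$$\frac{\partial p_c}{\partial\mu_c}=\frac b{1-b^2\mu_c^2}\,\mathbb E\Big[X_c\sum_i(z_{i,c}-b\mu_c)\,\Big|\,\mu\Big].$$

Integration by parts gives $\mathbb E[\mu_cp_c]=\frac12\mathbb E[(1-\mu_c^2)\,\partial p_c/\partial\mu_c]$. Therefore

$$\mathbb E\langle X,\mu\rangle=\frac b2\sum_i\mathbb ET_i,\qquad T_i=\sum_c\frac{1-\mu_c^2}{1-b^2\mu_c^2}\,X_c(z_{i,c}-b\mu_c).$$

Define $T_i'$ by the same formula, but with $X$ computed after replacing $z_i$ by an independent copy. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le\sqrt N$. Both $|T_i|$ and $|T_i'|$ are at most $2N$. Integrating the DP inequality over the tails of their positive and negative parts yields

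$$\mathbb ET_i\le(e^\epsilon-1)\mathbb E|T_i'|+4N\delta\le2\epsilon\sqrt N+4N\delta .$$

Hence $\mathbb E\|X-\mu\|^2\ge N/3-2bn'(\epsilon\sqrt N+2N\delta)\ge N/4$. ∎

**Lemma 7 (One block).** Let $\delta\le1/(100n)$, $k\le d$, $\xi'=\min\{\xi,1\}$ and $0<\gamma\le\sqrt{Le_0/2}$. For every $(\epsilon,\delta)$-DP algorithm there are $L$-smooth losses of the first $k$ coordinates, with initial gap at most $e_0$, such that everywhere

$$\|\nabla f\|\le4\gamma,\qquad\max_i\|\nabla f_i\|\lesssim\frac\gamma{\xi'},\qquad\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\lesssim\frac{\gamma^2}{\xi'},$$

and $\|\nabla f(\hat\theta)\|_{(k)}>\gamma/10$ with probability at least $1/100$.

*Proof.* Take $\theta^0=0$. Let $\Psi$ be the Huber function with $\Psi(0)=0$ and $\nabla\Psi(\theta)=\mathrm{clip}_{2\gamma}(L\theta_{1:k})$. Put $f_i(\theta)=\Psi(\theta)-\langle a_i,\theta_{1:k}\rangle$, where the mean of the vectors $a_i$ has norm at most $2\gamma$. Then $\|\nabla f\|\le4\gamma$, and the gap is at most $2\gamma^2/L\le e_0$. Let $n'=\min\{n,\lfloor\sqrt k/(25\epsilon)\rfloor\}$.

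Suppose first that $n'\ge400$, so that $n'/n\ge\xi'/50$. Take $a_i=2\gamma nz_i/(n'\sqrt k)$ with $z_i\in\{\pm1\}^k$ for $i\le n'$, and $a_i=0$ otherwise. The bounds on client gradients follow from $\|a_i\|\le2\gamma n/n'$ and $\frac1n\sum_i\|a_i\|^2=4\gamma^2n/n'$.

Draw the $z_i$ as in Lemma 6 with $b=1/2$ and $N=k$, and put $\nu=2\bar z$. Then $\mathbb E\|\nu-\mu\|^2\le4k/n'\le k/100$. If $\|\nabla f(\hat\theta)\|\le\gamma/10$, the vector $\sqrt k\,\nabla\Psi(\hat\theta)/\gamma$ is within $\sqrt k/10$ of $\nu$. Let $X$ be its projection onto $[-1,1]^k$. If the algorithm failed with probability below $1/100$ on every instance, we would get $\mathbb E\|X-\mu\|^2\le(2+2+4)k/100$. This contradicts Lemma 6.

Suppose now that $n'<400$, so that $\xi'\le10^4/n$. Take $a_1=(\pm n\gamma,0,\dots,0)$ and all other $a_i=0$. The bounds on client gradients again hold. The two instances are adjacent, and their sets of successful outputs are disjoint. Success probability above $0.99$ on both would give $0.99\le0.01e+\delta$, which is false. ∎

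**Lemma 8 (Decoder).** As a function of $y_c$, the quantity $E_c$ has value, gradient and Hessian bounded by an absolute constant. If $A_h=1$, then

$$|E_c|\lesssim h\|\hat R_c\|,\qquad\|\nabla_{y_c}(x_c+E_c)\|\lesssim m^{-1/2}+h\|\hat R_c\| .$$

*Proof.* We drop the index $c$. Each term $\mathrm{Im}(\overline{F_t}P(u_t))$ has bounded value, gradient and Hessian, and the weights $2^{1-t}$ sum to less than $2$. This proves the first claim. It also proves the second claim if some $|R_t|>1$, so assume that all $|R_t|\le1$. Then $\|R\|\le\sqrt2\|\hat R\|$.

Let $y^\circ$ have the same $x$ as $y$, and let $u_t^\circ=e^{\mathrm i2^{t-1}x}$. Near $y^\circ$, let $\vartheta_t$ be a local argument of $u_t$. The first term of $E$ is $\sin(\vartheta_1-x)$, and the $t$-th is $2^{1-t}\sin(\vartheta_t-2\vartheta_{t-1})$, each multiplied by a smooth factor that equals $1$ at $y^\circ$. All these sines vanish at $y^\circ$. Thus $E(y^\circ)=0$, and the differential at $y^\circ$ telescopes:

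$$d(x+E)=dx+(d\vartheta_1-dx)+\sum_{t=2}^h2^{1-t}(d\vartheta_t-2\,d\vartheta_{t-1})=2^{1-h}d\vartheta_h .$$

Its norm is $2^{1-h}\le2m^{-1/2}$.

Since $A_h=1$, all the gates $A_1,\dots,A_h$ equal $1$. Hence $|u_1-u_1^\circ|=|R_1|$ and $|u_t-u_t^\circ|\le|R_t|+2|u_{t-1}-u_{t-1}^\circ|$. This gives $|u_t-u_t^\circ|\le2^t\|R\|$. The $t$-th term of $E$ has weight $2^{1-t}$ and depends only on $x$, $u_{t-1}$ and $u_t$. Between $y^\circ$ and $y$, its value and gradient therefore change by $O(\|R\|)$. Summing over $t$ finishes the proof. ∎

**Lemma 9 (Regularity).** The loss (7) satisfies (8).

*Proof.* Consider a function of the form $\Omega=\frac1K\sum_c\Omega_c(s,y_c)$. In the Euclidean coordinates $\theta$,

$$\|\nabla\Omega\|^2=\Big(\frac1K\sum_c\partial_s\Omega_c\Big)^2+\frac1K\sum_c\|\nabla_y\Omega_c\|^2.\tag{18}$$

By Cauchy–Schwarz,

$$\|\nabla^2\Omega\|\le\max_c\|\nabla_y^2\Omega_c\|+2\Big(\frac1K\sum_c\|\partial_s\nabla_y\Omega_c\|^2\Big)^{1/2}+\frac1K\sum_c|\partial_s^2\Omega_c|.\tag{19}$$

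Each of $U,Y,W,S_z$ has this form. In each case $\Omega_c$ is a sum of at most $h$ terms with bounded first and second derivatives in $(s,y_c)$.

Call block $j$ *active* if $|s-j|_m\le h+2$. There are $O(h)$ active blocks. On the other blocks, all gates are locally equal to $1$, and $w'=-1/m$. So on those blocks every first or second derivative of $\Omega_c$ that involves $s$ is $O(1/m)$. By (18) and (19), all four functions satisfy

$$|\partial_s\Omega|\lesssim h^2,\qquad\|\nabla\Omega\|\lesssim h^2\sqrt m,\qquad\|\nabla^2\Omega\|\lesssim h^2 .$$

Hence $m^{-1/2}Y+bW$ has gradient and Hessian of norm $O(h^2)$.

The function $U$ is nonnegative and $O(h^2)$-smooth, so $\|\nabla U\|\lesssim h\sqrt U$. Therefore $\sqrt{1+U}$ has gradient $O(h)$ and Hessian $O(h^2)$.

The last term of (7) vanishes for $U\ge2$. For $U\le2$, we use (18) and apply Lemma 8 on the inactive blocks:

$$\|\nabla S_z\|^2\lesssim h^4+h+\frac1K\sum_c\Big(\frac1m+h^2\|\hat R_c\|^2\Big)\lesssim h^4 .$$

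The functions $\chi$ and $\psi$ are bounded, and so are their first two derivatives. By the chain rule, $\chi(U)\psi(S_z)$ has gradient $O(h^2)$ and Hessian $O(h^4)$.

Finally, at the starting point $U=Y=W=0$, and $Q_c=0$ for all $c$ by Lemma 8. So $g_z(\theta^0)=\lambda$, whereas $g_z\ge\lambda-4$ everywhere. ∎
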